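# THE RECOVERY OF CAUSAL DIRECTIONALITY BEYOND MARKOV EQUIVALENCE IN NETWORKS WITH RANDOM MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional independence determines the arrows of a poly-tree only inside its causal basins, and those of a general network only up to Markov equivalence. This paper recovers further arrows from one observational sample, provided that the conditional probability tables are positive and were drawn independently from a common, unknown law. The $N$ variables have $k$ states each, and the equivalence class is given. The *depth* of an arrow is the least number of reversals needed to reach an equivalent network in which it points the other way.

For poly-trees we give an algorithm that, with high probability, asserts no false arrow. It also finds every arrow of depth at least $C\log N$ unless the law is *reversible*, in which case no method has this guarantee. Two records suffice for an open dense set of laws.

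The same guarantee holds for all networks of bounded degree when the rows of the tables are independent draws from one law that is symmetric in the states. The only exceptions are the Dirichlet laws and the point mass, and we determine the exact number of records needed. If this law has a density bounded above and below, depth of order $\log N$ is necessary at error probability $1/N$, even when the joint distribution is known exactly.

## 1. INTRODUCTION

How much causal directionality can be read from statistical data is a basic question of causal inference. Rebane and Pearl [1] answered it for poly-trees: arrows inside causal basins can be recovered, and the others require external semantics. Verma and Pearl [2] extended the answer to all directed acyclic graphs (DAGs). Recent methods for poly-trees with unrestricted mechanisms [3], [4] work within this limit. The limit has been passed by restricting the form of the mechanisms [5], [6], by specifying a prior over them [7], and by observing many environments in which they are drawn afresh [8].

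This paper uses the size of the network instead. A large network contains many mechanisms. If they are unrelated to one another, in the spirit of Janzing and Schölkopf [9], a single joint distribution already holds a large sample of them. Reversing arrows by Bayes' rule usually makes the mechanisms dependent, and the dependence can be detected without knowing the law they came from. We determine when this succeeds, first for poly-trees with an arbitrary law of tables, and then for networks with loops whose tables have independent symmetric rows. In the second setting Dirichlet laws play the role that Gaussian noise plays in linear models [5].

Several ingredients have precedents. The conditional independence tested in Section 3 is that of Guo et al. [8], who pool it over environments, whereas we pool it along a path in one environment. The test of Section 4 follows the group invariance principle of Besserve et al. [10]. Geiger and Heckerman [11] characterized Dirichlet tables by the independence of their parameters in both directions, and Bobecka and Wesołowski [12] did so by moments. Lemma 4 is a finite-order relative of those results. Densities of the form (7) appear in [11] for $2\times2$ tables, and in Byrne and Dawid [13]. Time reversal of Dirichlet environments is studied in [14], [15].

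## 2. THE REBANE & PEARL ALGORITHM

### 2.1 The Problem Statement

A poly-tree is a DAG whose skeleton has no loops. Rebane and Pearl considered a discrete distribution $P$ generated by an unknown poly-tree $G$, with no independencies beyond those that $G$ implies. They sought to recover as much of $G$ as $P$ determines.

### 2.2 Summary of the Algorithm

1. Find the skeleton as the maximum weight spanning tree of the pairwise mutual informations [16].
2. Find the multi-parent nodes by testing pairs of neighbors for independence.
3. Propagate arrows downstream from these nodes. The regions reached are the *causal basins*.

### 2.3 The Limits of the Algorithm

Two DAGs are *equivalent* if they imply the same independencies. A branch is *compelled* if it has one direction throughout the equivalence class, and *free* otherwise. In a poly-tree the compelled branches are those in the causal basins. The free branches form connected *free components*. We use four known facts about general DAGs [17], [18], [19].

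**F1.** Each free component $T$ is an induced chordal subgraph of the skeleton. An outside parent of one node of $T$ is a parent of all of them.

**F2.** The members of the class are obtained by keeping the compelled arrows and giving each $T$ any *admissible* orientation. This means an acyclic orientation in which the parents, within $T$, of every node are pairwise adjacent. A connected chordal graph has an admissible orientation with any prescribed source.

**F3.** Equivalent DAGs are joined by a sequence of reversals of *covered* arrows, that is, arrows $u\to v$ with $pa(v)=pa(u)\cup\{u\}$.

**F4.** The arrows shared by all members of the class that contain a given set of arrows can be found in polynomial time.

The **depth** of an arrow $e$ of $G$ is the least number of arrows in which $G$ differs from an equivalent DAG having $e$ reversed. Compelled arrows have infinite depth. The depth of a free arrow of a poly-tree is the distance from the source of its component to its head. Independence tests recover exactly the arrows of infinite depth. Our aim is to replace "infinite" by "at least logarithmic".

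## 3. THE RECOVERY OF DIRECTIONALITY IN POLY-TREES

### 3.1 The Problem Statement

Each variable takes values in $\mathbb Z_k$, with $k\ge2$. The tables are drawn once, which fixes $P$, and $n$ independent *records* are then drawn from $P$. The *column* $X_v\in\mathbb Z_k^n$ lists the values of variable $v$ in these records. All probabilities refer to both draws.

The equivalence class is part of the input. If it is estimated, which generally takes many more records, the probability of getting it wrong must be added to our error bounds.

A free component of a poly-tree has no outside parent, by F1. It is therefore a directed tree with one source. We assume that the tables of the non-source nodes of the free components are independent draws from an unknown law $\mu$ on $k\times k$ stochastic matrices with positive entries. The entry $K_{ij}$ is the probability of state $j$ given parent state $i$. The distributions of the sources are arbitrary but independent of these tables. All other tables are unrestricted.

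Along a directed path in a free component, the columns form a Markov chain with kernel

$$Q_n(y\mid x)=E\prod_{t=1}^n K_{x_ty_t}. \tag{1}$$

Write $x^-$ for $x$ with its last record deleted. Then

$$\sum_{y_n}Q_n(y\mid x)=Q_{n-1}(y^-\mid x^-). \tag{2}$$

To see whether this property holds from $y$ to $x$ under a distribution $f(x,y)$, we use its marginals to form

$$D(f)=\max_{x^-,\,y}\ \bigl|f(x^-,y)\,f(y^-)-f(x^-,y^-)\,f(y)\bigr|. \tag{3}$$

Note that $|D(f)-D(g)|\le4\|f-g\|_1$. The positive kernel $Q_n$ has a unique stationary distribution $\pi_n$. For $n\ge2$, put

$$f_n(x,y)=\pi_n(x)Q_n(y\mid x),\qquad \gamma_n(\mu)=D(f_n). \tag{4}$$

### 3.2 Summary of the Poly-Tree Orientation Algorithm

Fix $n\ge2$ and an error probability $\delta\in(0,1/2]$. Let $\Lambda=\ln(2k^{2n}N^2/\delta)$ and $\eta_m=k^{2n}\sqrt{2\Lambda/m}$.

1. Assert the compelled arrows.
2. For each path $w_0,\dots,w_m$ in a free component, compute the empirical distribution $\hat f$ of the $m$ pairs $(X_{w_{i-1}},X_{w_i})$.
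3. If $D(\hat f)>4\eta_m$, assert $w_{m-1}\to w_m$.
4. Leave the remaining branches undetermined.

The algorithm does not use $\mu$. For fixed $k$ and $n$ it takes $O(N^2)$ operations, since the counts can be updated as each path is extended.

### 3.3 Theoretical Basis for the Poly-Tree Orientation Algorithm

**Theorem 1.** Under the assumptions of Section 3.1, the following hold with probability at least $1-\delta$.

(a) Every asserted arrow belongs to $G$, whatever $\mu$ may be.

(b) If $\gamma_n(\mu)>0$, every arrow of depth at least $C\log(N/\delta)$ is asserted, where $C$ depends only on $\mu$ and $n$.

**Proof:** Take a directed path with $m$ arrows in a free component. Let $g(x,y)$ be the fraction of its arrows with tail column $x$ and head column $y$, and let $a(x)$ be the marginal of the tail. Then $g(x,y)-a(x)Q_n(y\mid x)$ is an average of $m$ martingale differences bounded by 1. By Azuma's inequality it exceeds $\sqrt{2\Lambda/m}$ in absolute value with probability at most $2e^{-\Lambda}$. Hence, with probability at least $1-\delta$, all such paths satisfy

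$$\sum_{x,y}\bigl|g(x,y)-a(x)Q_n(y\mid x)\bigr|\le\eta_m. \tag{5}$$

(a) Suppose that $w_m\to w_{m-1}$ in $G$. No node of the component has two parents, so the whole path points toward $w_0$. By (5), $\hat f$ is within $\eta_m$ of $a(y)Q_n(x\mid y)$, on which $D$ vanishes by (2). Thus $D(\hat f)\le4\eta_m$, and the false arrow is not asserted.

(b) A free arrow of depth $m$ ends a directed path with $m$ arrows. On this path $\hat f=g$. The two marginals of $g$ differ by at most $2/m$, so $\|a-aQ_n\|_1\le\eta_m+2/m$. Let $\beta>0$ be the smallest entry of $Q_n$. Since $Q_n$ contracts distances between distributions by the factor $1-\beta$,

$$\|a-\pi_n\|_1\le(\eta_m+2/m)/\beta .$$

Consequently

$$D(\hat f)\ge\gamma_n-4\eta_m-4(\eta_m+2/m)/\beta .$$

This exceeds $4\eta_m$ once $m$ is a sufficiently large multiple of $\Lambda$. ∎

### 3.4 The Reversible Case

We now identify the laws to which part (b) never applies. The distributions $\pi_n$ are exchangeable and consistent. By de Finetti's theorem there is a random probability vector $p$, unique in law, with $\pi_n(x)=E\prod_tp_{x_t}$. Draw $K\sim\mu$ independently of $p$, and apply Bayes' rule:

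$$\theta_{ij}=p_iK_{ij}=q_jK^*_{ji}, \tag{6}$$

where $q=pK$. The vectors $q$ and $p$ have the same moments and hence the same law. Since $q$ is positive, so is $p$. We call $\mu$ **reversible** if $q$ and $K^*$ are independent, and write $\mu^*$ for the law of $K^*$.

**Theorem 2.**

(a) If $\mu$ is not reversible, then $\gamma_n(\mu)>0$ for all sufficiently large $n$.

(b) Let $\mu$ be reversible. Compare the chain $1\to\dots\to N$ with tables from $\mu$ and the chain $N\to\dots\to1$ with tables from $\mu^*$, each with its source distribution drawn like $p$. Their data have the same law for every $n$. Hence any method with property (a) of Theorem 1 asserts an arrow of the first chain with probability at most $\delta$.

(c) A law with a positive continuous density is reversible if and only if the density has the form

$$h(\omega(K))\prod_{i,j}K_{ij}^{\alpha_{ij}-1},\qquad \alpha_{ij}>0,\quad\sum_j\alpha_{ij}=\sum_j\alpha_{ji}, \tag{7}$$

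where $\omega(K)$ is the array of odds ratios $K_{ij}K_{00}/(K_{i0}K_{0j})$.

(d) The laws with $\gamma_2>0$ form an open dense set in the weak topology.

**Proof:** Write $q^y=\prod_tq_{y_t}$ and $K^*(x\mid y)=\prod_tK^*_{y_tx_t}$. By (6),

$$f_n(x\mid y)=E[q^yK^*(x\mid y)]\,/\,E[q^y]. \tag{8}$$

(a) If $\gamma_{n+1}=0$, then $f_{n+1}(x_1,\dots,x_{n-1}\mid y)$ does not depend on $y_{n+1}$. By exchangeability it does not depend on $y_n$ either, so $\gamma_n=0$. It therefore suffices to show that $\mu$ is reversible when all the $\gamma_n$ vanish.

In that case, appending any further entries $z$ to $y$ leaves $f_n(x\mid y)$ unchanged. Thus

$$E\bigl[q^zq^y\bigl(K^*(x\mid y)-f_n(x\mid y)\bigr)\bigr]=0\quad\text{for all }z .$$

Polynomials are dense and $q^y>0$, so $E[K^*(x\mid y)\mid q]$ is constant. This covers every monomial in $K^*$, and so $K^*$ is independent of $q$.

(b) By (8) and independence, $\pi_n(x)Q_n(y\mid x)=\pi_n(y)Q^*_n(x\mid y)$, where $Q_n^*$ is the kernel (1) of $\mu^*$. Apply this identity to each branch in turn.

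(c) On any simplex, let $\lambda$ be Lebesgue measure divided by the product of the coordinates. The map $(p,K)\mapsto\theta$ has Jacobian $\prod_ip_i^{k-1}$, which gives

$$\lambda(d\theta)=\lambda(dp)\prod_i\lambda(dK_{i\cdot})=\lambda(dq)\prod_j\lambda(dK^*_{j\cdot}). \tag{9}$$

Assume (7), and try for $p$ the Dirichlet law with parameters $a_i=\sum_j\alpha_{ij}$. Then $\theta$ has $\lambda$-density proportional to $h(\omega(\theta))\prod\theta_{ij}^{\alpha_{ij}}$. The odds ratios of $\theta$ are also functions of $K^*$. By (9), $q$ has the same Dirichlet law and is independent of $K^*$. So this law of $p$ is the stationary one, and $\mu$ is reversible.

Conversely, let $\mu$ be reversible, with $\lambda$-density $g$. For fixed $p$, the vector $pK$ has a positive lower semicontinuous density on the open simplex. By Fatou's lemma so does the mixture $q$. Write its $\lambda$-density as $e^\varphi$. Then $\varphi$ is locally integrable. Computing the density of $\theta$ in both ways gives, almost everywhere,

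$$\varphi(p)-\varphi(q)=\log g^*(K^*)-\log g(K), \tag{10}$$

where $g^*$ is the $\lambda$-density of $\mu^*$. Derivatives below are taken in the sense of distributions.

Let $\mathcal R_i$ be the derivative along the flow that scales row $i$ of $\theta$ and renormalizes. Let $\mathcal C_j$ be the same for column $j$. These operators commute. The first annihilates functions of $K$ and the second functions of $K^*$, so $\mathcal R_i\mathcal C_j$ annihilates the right side of (10).

Extend $\varphi$ to positive vectors by scale invariance, and let $H(p)$ be its Hessian in the variables $\log p_i$. Put $A(p)=H(p)\,\mathrm{diag}(p)^{-1}$. Treating $p$ and $q$ as column vectors, the chain rule gives

$$A(p)\,\theta=\theta\,A(q)^{\mathsf T}.$$

Use coordinates $\theta=pq^{\mathsf T}+Z$, where $Z$ has zero row and column sums. They are valid near $Z=0$ for every pair $(p,q)$. Differentiate in the direction $Z=\xi\zeta^{\mathsf T}$, where $\xi$ and $\zeta$ have zero sum. This yields

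$$A(p)\,\xi\zeta^{\mathsf T}=\xi\,(A(q)\zeta)^{\mathsf T}.$$

The left side does not involve $q$ and the right side does not involve $p$. Hence $A(p)\xi=-\kappa\xi$ for one constant $\kappa$ and all such $\xi$. Scale invariance gives $A(p)p=0$. It follows that

$$H(p)=-\kappa\bigl(\mathrm{diag}(p)-pp^{\mathsf T}\bigr),$$

which is the Hessian of $-\kappa\log\sum_ip_i$. On the simplex, therefore, $e^\varphi$ is proportional to $\prod p_i^{a_i}$, and integrability forces $a_i>0$.

Set $\alpha_{ij}=a_ia_j/\sum_la_l$. By (6) and (10), the continuous function $g(K)/\prod K_{ij}^{\alpha_{ij}}$ agrees almost everywhere with a function of $K^*$. It is thus invariant under scaling of both the rows and the columns of $\theta$. Such a function depends only on the odds ratios, which proves (7).

(d) The quantities inside the absolute value in $\gamma_2$ are continuous rational functions of $Q_2$, and $Q_2$ is affine in $\mu$. So the set is open. It is also dense if it contains one law $\mu_1$, because it then contains $(1-s)\mu+s\mu_1$ for all but finitely many $s$.

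For $\mu_1$, take independent rows with a common non-uniform mean $b$ and covariance matrix $\varepsilon\Sigma\ne0$. The quantity in (3) at $x_1=i$ equals

$$\varepsilon\, b_{y_1}\Sigma_{y_1y_2}\Bigl(\pi_2(i,i)-b_i\sum_j\pi_2(j,j)\Bigr).$$

As $\varepsilon\to0$ the last factor tends to $b_i(b_i-\sum_jb_j^2)$, which is nonzero for some $i$. ∎

**Corollary:** For poly-trees, the guarantee of Theorem 1 is attainable with some finite number of records if and only if $\mu$ is not reversible. For an open dense set of laws, two records suffice.

## 4. THE RECOVERY OF DIRECTIONALITY IN NETWORKS WITH LOOPS

### 4.1 The Problem Statement

Call a DAG *$\Delta$-bounded* if, for every node, the graph induced on its neighbors has connected components of at most $\Delta$ nodes. Every poly-tree is 1-bounded, and every DAG of degree at most $\Delta$ is $\Delta$-bounded.

In this section all rows of all tables, including the distributions of the sources, are independent draws from an unknown law $\nu$ on the open simplex. We assume that $\nu$ is *symmetric*, meaning invariant under permutations of the states. Since the tables are independent, the columns form a Bayesian network on $G$.

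For $\theta\sim\nu$ and $a\in\mathbb N^k$, let $M(a)=E\prod_j\theta_j^{a_j}$, a moment of order $|a|=\sum_ja_j$. The symmetric Dirichlet law with parameter $1/\tau$ has moments

$$M_\tau(a)=\frac{\prod_j\prod_{0\le l<a_j}(1+l\tau)}{\prod_{0\le l<|a|}(k+l\tau)}. \tag{11}$$

The value $\tau=0$ gives the point mass at the uniform row.

Since $1/k^2\le E\theta_0^2<1/k$, exactly one $\tau\ge0$ matches $\nu$ through order two. Let $n^*(\nu)$ be the lowest order at which $M\ne M_\tau$. Then $n^*\ge3$, and $n^*$ is finite unless $\nu$ is Dirichlet or the point mass.

For columns $x,y$, let $n_{ij}$ count the records in the *cell* $(x_t,y_t)=(i,j)$. Put

$$Q(y\mid x)=\prod_iM(n_{i\cdot}),\qquad W(x,y)=\prod_{i,j}E\,\theta_0^{\,n_{ij}}. \tag{12}$$

Here $Q$ is the probability of column $y$ when the parents group the records as $x$ does. Likewise $W$ is the probability of any prescribed column that is constant on cells, when the parents group the records by cell. Jensen's inequality gives $W\ge k^{-n}$.

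Write $x'\sim_yx$ if $x'_t=\sigma_{y_t}(x_t)$ for some permutations $\sigma_0,\dots,\sigma_{k-1}$ of the states. By symmetry,

$$Q(x'\mid y)=Q(x\mid y),\qquad W(x',y)=W(x,y)\qquad\text{whenever }x'\sim_yx. \tag{13}$$

We shall test this invariance. The difficulty is that the direction of a path no longer determines the parents of its nodes. We therefore use events on which the unknown local arrows have no effect.

Let $u',u,v$ be an induced path in a free component $T$, with all adjacencies taken within $T$. Consider the graph induced on those neighbors of $u$ that are neither equal nor adjacent to $u'$. Let $F(u',u,v)$ be its connected component containing $v$. For $F=F(u',u,v)$, let $\partial F$ consist of $u$ and of those neighbors of $u$ outside $F$ that are adjacent to a node of $F$. Every node of $\partial F$ is adjacent to $u'$.

A *site* is an induced path $u',u,v,v'$, together with the sets

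$$F=F(u',u,v),\qquad B=F(v',v,u),\qquad U=F\cup\partial F\cup B\cup\partial B .$$

In a $\Delta$-bounded DAG, $|U|\le2\Delta$. The *type* of the site is $r=|U\setminus\partial F|-1$. Let $E(x,y)$ be the event that the columns in $U$ are

$$x\ \text{ on }B\setminus F,\qquad y\ \text{ on }F\setminus B,\qquad x+y\ \text{ on }B\cap F,\qquad 0\ \text{ elsewhere}, \tag{14}$$

with addition modulo $k$. In particular, $X_u=x$ and $X_v=y$ on this event.

### 4.2 Summary of the Network Orientation Algorithm

Now let $\Lambda=\ln(4\Delta k^{3n}N^2/\delta)$.

1. Assert the compelled arrows.
2. In each free component without outside parents, grow a breadth-first tree from every node.
3. On each path $w_0,\dots,w_m$ from the root of such a tree, take the sites $(w_{i-1},w_i,w_{i+1},w_{i+2})$ for $i=6,12,\dots$ with $i\le m-4$. Let $J$ be their number.
4. Let $Z_r(x,y)$ count the sites of type $r$ at which $E(x,y)$ occurs. Assert $w_{m-1}\to w_m$ if
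$$\max_{r,\ y,\ x'\sim_yx}|Z_r(x,y)-Z_r(x',y)|>\sqrt{2J\Lambda}.$$
5. If the asserted arrows are consistent with the class, add the arrows they imply, using F4.

The algorithm does not use $\nu$, and it runs in polynomial time for fixed $k$ and $n$.

### 4.3 Theoretical Basis for the Network Orientation Algorithm

**Theorem 3.** Let $G$ be $\Delta$-bounded, with rows drawn as in Section 4.1. With probability at least $1-\delta$:

(a) Every asserted arrow belongs to $G$.

(b) If $n\ge n^*(\nu)$, every arrow of depth at least $C\log(N/\delta)$ is asserted, where $C$ depends only on $\nu$, $n$ and $\Delta$.

The proof rests on four lemmas. The first three concern an admissibly oriented free component without outside parents. A node counts as its own ancestor and descendant.

**Lemma 1.** (i) If the first branch of an induced path points forward, they all do. Every connected induced subgraph has exactly one source.

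(ii) The ancestors of any node form a directed path $v_1\to v_2\to\cdots$. Along it, $v_i\to v_l$ implies $v_i\to v_j$ for all $i<j\le l$.

**Proof:** An induced path has no converging arrows, because parents are adjacent. A shortest path between two sources would have converging arrows. This proves (i). The last parent of a node in a topological order is a child of all its other parents. Passing repeatedly to the last parent gives (ii). ∎

**Lemma 2.** Let $F=F(u',u,v)$.

(i) If $u'\to u$, then $u$ is a parent of every node of $F$, and no node of $\partial F$ descends from $F$. The parents outside $F$ of a node of $F$ are exactly its neighbors in $\partial F$.

(ii) Suppose that $v\to u$, and that $c\in F\cup\partial F$ is neither equal nor adjacent to $v$. Then $c$ is a child of $u$ and of some node of $F$, and all its parents lie in $F\cup\partial F$.

**Proof:** (i) The first claim follows from Lemma 1(i). Suppose that $c\in\partial F$ descends from $z\in F$. Acyclicity gives $u'\to c$, and Lemma 1(ii) then gives $u'\to z$, contrary to the definition of $F$. So all branches between $\partial F$ and $F$ point into $F$. Finally, a parent of $z\in F$ other than $u$ is adjacent to both $u$ and $z$, and hence lies in $F\cup\partial F$.

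(ii) Lemma 1(i) gives $u\to c$. Take a shortest path $v=c_0,c_1,\dots,c_l=c$ with $c_0,\dots,c_{l-1}\in F$. It is induced and $l\ge2$. Again $u\to c_2$. If $c_2\to c_1$, acyclicity would force $v\to c_1$, giving $c_1$ two non-adjacent parents. Therefore $c_1\to c_2$, and so $c_{l-1}\to c$. Any other parent of $c$ is adjacent to both $u$ and $c_{l-1}$, and hence lies in $F\cup\partial F$. ∎

**Lemma 3.** Suppose that a path of step 3 is directed from $w_0$ to $w_m$. Given the columns of all earlier sites, the event $E(x,y)$ at a site of type $r$ has probability

$$a(x)\,Q(y\mid x)\,W(x,y)^r, \tag{15}$$

where $a\ge0$ does not depend on $y$, and $a(0)\ge k^{-2n\Delta}$.

If the path is directed from $w_m$ to $w_0$, then, given the columns of all later sites, the probability has the form $a'(y)\,Q(x\mid y)\,W(x,y)^{r'}$.

**Proof:** The second statement is the mirror image of the first, so let the path point forward.

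We first separate the sites. Let $c$ be equal or adjacent to $w_j$. It does not descend from $w_{j+2}$, since Lemma 1(ii) would then give $w_j\to w_{j+2}$. It does descend from $w_{j-3}$. Otherwise $c$ would be a parent of $w_j$ preceding $w_{j-3}$, and Lemma 1(ii) would give $c\to w_{j-3}$, shortening a shortest path.

Thus all nodes of the set $U$ at site $i$ descend from $w_{i-3}$, and none descends from $w_{i+3}$. No node of an earlier site descends from a node of a later one.

Now consider one site. A node $c\in U\setminus(F\cup\partial F)$ is adjacent to $v$, so it is not adjacent to $u$. By Lemma 2(ii), applied to $B$, it is a child of $v$ and of a node of $B$, and all its parents lie in $U$. Together with Lemma 2(i), this shows that all nodes of $U\setminus\partial F$ descend from $F$ and have all their parents in $U$.

Condition on the columns of all non-descendants of $F$. These include $\partial F$ and the earlier sites. The part of (14) that concerns $\partial F$ depends only on $x$. When that part holds, the probability of $E(x,y)$ is a product of one factor for each node of $U\setminus\partial F$:

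- The unique source of $F$ has parents whose columns are $x$ or $0$, and $u$ is among them. Its own column is $y$ or $x+y$. By symmetry its factor is $Q(y\mid x)$ in both cases.
- Every other node of $F$ has the parent $u$ and a parent with column $y$ or $x+y$. Its parents group the records by cell, so its factor is $W(x,y)$.
- Every remaining node has the parent $v$ and a parent with column $x$ or $x+y$. Its factor is also $W(x,y)$.

This proves (15), with $a(x)$ the probability, given the earlier sites, that $\partial F$ has the prescribed columns. Each node has column $0$ with probability at least $k^{-n}$, whatever the columns preceding it. Hence $a(0)\ge k^{-2n\Delta}$. ∎

**Lemma 4.** If $n\ge n^*(\nu)$, there is a constant $c_0>0$ such that every function $a\ge0$ satisfies

$$\max_{y,\ x'\sim_yx}\bigl|a(x)Q(y\mid x)-a(x')Q(y\mid x')\bigr|\ \ge\ c_0\sum_xa(x).$$

**Proof:** By compactness it suffices to rule out a nonzero $a\ge0$ for which the left side vanishes. Summing out the last record preserves this property, so we may take $n=n^*\ge3$.

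When $x$ is not constant, (12) involves only moments of order below $n$, and these agree with (11). Hence

$$Q(y\mid x)=\frac{\chi(x,y)}{h(x)}\times\begin{cases}\rho(y),&x\text{ constant},\\ 1,&\text{otherwise}.\end{cases} \tag{16}$$

Here

$$\chi(x,y)=\prod_{i,j}\prod_{l<n_{ij}}(1+l\tau),\qquad h(x)=\prod_i\prod_{l<|n_{i\cdot}|}(k+l\tau),$$

and $\rho(y)>0$ is $M/M_\tau$ evaluated at the counts of $y$. The factor $\chi$ is invariant under $\sim_y$. Put $b=a/h$.

Choose $y$ to single out one record. Then $\sim_y$ permits any change in that entry of $x$. For $n\ge3$ the non-constant columns are connected by single-entry changes, so $b$ has one value $b_1$ on all of them.

Next, let $x$ be constant and $y$ non-constant. Then $y\sim_yx$, so $b(x)\rho(y)=b_1$. Since $a\ne0$, we have $b_1>0$. Thus $\rho$ has one value $\rho_1$ on the non-constant columns.

Summing $M$ or $M_\tau$ over the last entry of $y$ gives a moment of order $n-1$, at which the two agree. A non-constant $y^-$ shows that $\rho_1=1$. A constant $y^-$ then shows that $\rho=1$ on the constant columns too. So $M=M_\tau$ at order $n^*$, a contradiction. ∎

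**Proof of Theorem 3:** Consider the paths of step 3 that are directed in $G$, one way or the other. Reveal their sites in causal order. By Azuma's inequality, $Z_r(x,y)-Z_r(x',y)$ lies within $\sqrt{2J\Lambda}$ of the sum of the conditional means of its terms, except with probability $2e^{-\Lambda}$. With probability at least $1-\delta$ this holds for all these paths and all $r,x,x',y$. Assume that it does.

(a) If $w_m\to w_{m-1}$, the whole path points backward by Lemma 1(i). The conditional means vanish by Lemma 3 and (13), so step 4 asserts nothing on this path. Step 4 therefore asserts only arrows of $G$, and then so does step 5.

(b) A free component with an outside parent has at most $\Delta$ nodes, so its arrows have depth at most $\Delta^2$. Let $T$ be any other free component, and let $s$ be its source in $G$.

Every shortest path from $s$ points forward. On such a path some type $r$ covers at least $J/(2\Delta)$ sites. Apply Lemma 4 to the sum of the functions $a$ of these sites, and use (13) and $W\ge k^{-n}$. This shows that one of the sums of conditional means is at least $c_1J$ in absolute value, where $c_1>0$ depends only on $\nu$, $n$ and $\Delta$. Hence there is an integer $L=O(\Lambda)$ such that step 4 asserts the last arrow of every tree path from $s$ of length at least $L$.

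Let $e=(z\to v)$ be an arrow of $T$ that is not asserted. By step 5, some equivalent DAG $H$ contains all asserted arrows and reverses $e$. We bound the depth of $e$ in two cases.

*The distance from $s$ to $v$ is at most $L$.* In Lemma 1(ii), an arrow $v_i\to v_l$ makes $v_{i+1},\dots,v_l$ a connected set of neighbors of $v_i$, so $l-i\le\Delta$. Thus $v$ has at most $\Delta L+1$ ancestors, each with at most $\Delta$ parents. By F2 we may reorient the graph on these ancestors with $v$ as its source, leaving all other arrows alone. The result is admissible and reverses $e$. So $e$ has depth at most $\Delta(\Delta L+1)$.

*The distance exceeds $L$.* Let $u',u,v$ end the tree path from $s$, and let $F=F(u',u,v)$. The arrow $u'\to u$ is asserted, so Lemma 2(i) applies to both $G$ and $H$. They agree on all branches with exactly one end in $F$, which forces $z\in F$.

Replace the arrows of $G$ inside $F$ by those of $H$. Every node then has its parent set from $G$ or from $H$. A directed cycle would contain a path of $G$ from $F$ to $\partial F$, which Lemma 2(i) excludes. The result is admissible, and $e$ has depth at most $\Delta^2$. ∎

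Lemma 4 also allows the evidence from many shallow arrows to be combined when two complete causal hypotheses are compared. Here only the in-degree needs to be bounded.

**Theorem 4.** Let $G$ and $H$ be equivalent DAGs of in-degree at most $d$ that differ in $m\ge1$ arrows. Let one of them generate the data as in Section 4.1, and let $n\ge n^*(\nu)$. From $nk^{d-1}$ records, a test that does not use $\nu$ identifies the generating DAG with error at most $Ce^{-cm}$. The positive constants depend only on $\nu$, $n$ and $d$.

**Proof:** Write $fa(v)=pa(v)\cup\{v\}$. The formal sum $\sum_v([fa(v)]-[pa(v)])$ is unchanged by a covered reversal (compare [20]). By F3 it is the same for $G$ and $H$.

Let $V^*$ be the set of nodes whose parents differ in $G$ and $H$, so that $|V^*|\ge m/d$. Cancel the terms of the other nodes. A set that is maximal among the $fa_G(v)$ and $fa_H(v)$, for $v\in V^*$, cannot be one of the remaining parent sets. It must therefore occur as a family on both sides, say $fa_G(v)=fa_H(u)$, and $u\ne v$ because $v\in V^*$. These maximal sets cover $V^*$, so their number $J$ is at least $m/(d(d+1))$.

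For each such set, choose $n$ records that agree on its nodes other than $u$ and $v$, by a fixed rule that looks only at those nodes. Let $Z(x,y)$ count the sets in which $u$ and $v$ show $x$ and $y$ on the chosen records. Put

$$S_H=\max_{x'\sim_yx}|Z(x,y)-Z(x',y)|,\qquad S_G=\max_{y'\sim_xy}|Z(x,y)-Z(x,y')|,$$

and select the DAG with the smaller statistic.

Suppose that $G$ generates the data, and order the sets topologically by $v$. Given the columns preceding $v$, the column $y$ has law $Q(\cdot\mid x)$. Put $a(x)=\sum_yZ(x,y)$. By Azuma's inequality, all the $Z(x,y)$ are within $c_0J/5$ of $a(x)Q(y\mid x)$, except with probability $2k^{2n}e^{-c_0^2J/50}$. Then $S_G\le2c_0J/5$ by (13), while $S_H\ge3c_0J/5$ by Lemma 4. The case of $H$ is symmetric. ∎

### 4.4 The Dirichlet Case and Shallow Arrows

The conditions on $n$ and on depth in Theorem 3 are both needed. The following limits hold even for methods that know $\nu$.

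**Theorem 5.** Let the rows be drawn as in Section 4.1.

(a) Let $n<n^*(\nu)$, which permits every $n$ when $\nu$ is Dirichlet. Suppose that a method asserts a false arrow with probability at most $\delta$ on the chain $N\to\dots\to1$. Then, on the chain $1\to\dots\to N$, it asserts a true arrow with probability at most $\varepsilon_\nu(\delta)$. This bound does not depend on $N$ or $n$, and it tends to zero with $\delta$.

(b) Let $\nu$ have a density lying between two positive constants. Let $G$ and $H$ be equivalent DAGs differing in $m\ge1$ arrows, in both of which the nodes of free components have at most $d$ parents. For every event $\mathcal E$ determined by $P$ and the records,

$$\Pr_G(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad\Pr_H(\mathcal E)\ge e^{-Cm},$$

where $C$ depends only on $\nu$ and $d$.

**Proof:** (a) The law of the data involves only moments of order at most $n$, so we may replace $\nu$ by the law (11). If $\tau=0$, the data are uniform under both chains.

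Otherwise, let $\Pr_0$ denote the forward chain with its source distribution drawn instead from the symmetric Dirichlet law with parameter $k/\tau$. The source column then has probability proportional to $h(x)$. By (16), $h(x)Q(y\mid x)=\chi(x,y)$ is symmetric in $x$ and $y$. The backward chain with this source law therefore gives the same law of the data.

The Dirichlet density with parameter $k/\tau$ is at most a constant $C_0$ times the one with parameter $1/\tau$. So the event that some forward arrow is asserted has $\Pr_0$-probability at most $C_0\delta$. The original forward chain has density $\psi(p)$ with respect to $\Pr_0$, where $p$ is the source distribution and $\psi$ is the ratio of the two Dirichlet densities. We may take

$$\varepsilon_\nu(\delta)=C_0\sqrt\delta+\nu\{\psi>1/\sqrt\delta\}.$$

(b) A covered reversal applies (6) separately to each configuration of the common parents. By (9) and F3, the product of $\lambda$ over all rows is the same measure on distributions $P$ for $G$ as for $H$. Against this measure, the density of $P$ is the product over rows $\theta$ of $g(\theta)\prod_j\theta_j$, where $g$ is the density of $\nu$.

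In the likelihood ratio of $G$ to $H$, only the nodes whose parents differ contribute. There are at most $2m$ of them, and each of their tables has at most $k^{d+1}$ entries.

Let $v$ be such a node, lying in the free component $T$. Let $s_z$ be the smallest entry of the table of $z$ in $G$. Given the outside parents of $T$, every configuration of $fa_H(v)\cap T$ has probability at least $\prod_{z\in fa_H(v)\cap T}s_z$. The same lower bound then holds for every entry of the table of $v$ in $H$.

Since $g$ is bounded, $E\log(1/s_z)$ is bounded in terms of $\nu$ and $d$. So the log likelihood ratio is at most a nonnegative variable $Y$ with $E_GY\le C_1m$. By Markov's inequality,

$$\Pr_H(\mathcal E)\ge e^{-4C_1m}\Pr_G(\mathcal E,\ Y\le4C_1m)\ge\tfrac14e^{-4C_1m}.\qquad∎$$

In a $\Delta$-bounded DAG, F1 and F2 place all parents of a node of a free component in one connected component of its neighborhood. Part (b) therefore applies with $d=\Delta$. Taking $H$ to be the nearest equivalent DAG that reverses a given arrow, we obtain the counterpart of the causal basin theorem of [1].

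**Corollary:** Let $\nu$ be symmetric and not Dirichlet, with a density between two positive constants. Consider methods whose probability of asserting a false arrow is at most $1/N$ on every $\Delta$-bounded DAG. There are constants $c,C>0$, depending only on $\nu$ and $\Delta$, with the following properties. One such method, using $n^*(\nu)$ records, recovers all arrows of depth at least $C\log N$ with probability at least $1-1/N$. No such method recovers a given arrow of depth below $c\log N$ with probability $1/2$ or more, even from the exact distribution $P$.

## 5. CONCLUSIONS

When the mechanisms of a network are independent draws from a common law, statistical data can determine arrows that conditional independence leaves open, and the law need not be known. For poly-trees the only obstruction is reversibility of the law. For bounded-degree networks with independent symmetric rows, the only obstruction is the Dirichlet family with its limiting point mass. Outside these cases, external semantics is needed only for arrows of at most logarithmic depth, which in a poly-tree lie near the sources. We have not treated networks with loops whose tables have dependent or asymmetric rows, nor networks with hidden variables.
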